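\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\vare}{\varepsilon}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
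\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Uniform normal approximation of the maximum likelihood\\[2mm]
estimator for the growth rate of a stable CIR process}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An $\alpha$-stable Cox--Ingersoll--Ross process is observed continuously on $[0,T]$. The randomly scaled maximum likelihood estimator (MLE) of its growth rate $b$ is known to be asymptotically standard normal for each fixed $b\ne0$. We prove that this convergence holds in total variation, uniformly over all real $b$. The largest error has exact order $T^{-(1-\alpha/2)}$. We find its constant, show that it is attained at slightly supercritical parameters, and give uniform Edgeworth expansions of every order. For a general branching mechanism with a Gaussian part we obtain a Berry--Esseen inequality with an absolute constant, and we show that uniform asymptotic normality holds if and only if the branching has infinite variance.
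\end{abstract}

\section{Introduction}

The $\alpha$-stable Cox--Ingersoll--Ross (CIR) process is the non-negative solution of
\begin{equation}\label{SDE}
 \dd Y_t=(a-bY_t)\,\dd t+\sigma\sqrt{Y_t}\,\dd W_t+\delta Y_{t-}^{1/\alpha}\,\dd L_t,
 \qquad Y_0=y_0 .
\end{equation}
Here $a,y_0\geq0$, $b\in\RR$, $\sigma,\delta>0$ and $\alpha\in(1,2)$. The standard Wiener process $W$ and the spectrally positive $\alpha$-stable process $L$ are independent, and $\EE(\ee^{-zL_1})=\exp(z^\alpha/\alpha)$ for $z\geq0$. We write $\kappa:=\delta^\alpha/\alpha$. The process $Y$ is a continuous state branching process with immigration (CBI process). It is subcritical for $b>0$, critical for $b=0$ and supercritical for $b<0$. Its use as an interest rate model is discussed by Jiao et al.\ \cite{JMS}.

Suppose that only $b$ is unknown, let $\hb_T$ be its MLE based on $(Y_t)_{t\in[0,T]}$, and put
\begin{equation}\label{defZ}
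 A_T:=\int_0^TY_s\,\dd s,\qquad Z_T:=\frac{\sqrt{A_T}}{\sigma}\,(\hb_T-b).
\end{equation}
Barczy, Ben Alaya, Kebaier and Pap \cite[Theorems 5.1 and 7.4]{BBKP} proved that $Z_T\distr\cN(0,1)$ as $T\to\infty$ if $a>0$ and $b\neq0$ is fixed. For $b=0$ they proved strong consistency and left the limit law open. Their results give no rate of convergence. Moreover, a limit theorem for each fixed $b$, even one that includes $b=0$, does not control the smallest coverage probability of a confidence interval.

Overbeck \cite{Ove} treated the diffusion case $\delta=0$. Barczy et al.\ \cite{BBKP2} added jumps from a subordinator, and Ben Alaya et al.\ \cite{BKPT} described the local asymptotic structure of that model. In these works the critical limit laws are non-standard. Anne et al.\ \cite{ALYZ} studied least squares estimators of affine processes near criticality. The corresponding difficulty for autoregressions near a unit root is classical. It can be overcome by sequential sampling (Lai and Siegmund \cite{LS}) or by non-normal critical values (Mikusheva \cite{Mik}).

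Li and Ma \cite{LM} and Bayraktar and Cl\'ement \cite{BC1,BC2} estimated stable CIR processes from discrete observations, at low and high frequency respectively. Kevei and Kubatovics \cite{KK} found a stable limit for the partial sums of a critical Galton--Watson process with immigration and heavy-tailed offspring. These sums are the discrete counterpart of $A_T$ for $b=0$.

Knight \cite{Kni} observed, for M-estimators in a random walk, that infinite variance can restore asymptotic normality at a unit root. Gushchin et al.\ \cite{GPR} proved local asymptotic mixed normality for an ergodic Ornstein--Uhlenbeck process with heavy-tailed jumps. In their model the observed information is asymptotically determined by the jumps alone. A similar effect lies behind our results near $b=0$, although our proofs proceed differently.

Our aim is to approximate the law of $Z_T$ for all $b$ at once. Let $\dK(Z_T)$ and $\dTV(Z_T)$ be its Kolmogorov and total variation distances from $\cN(0,1)$. We show that, for $a>0$,
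\begin{equation}\label{main}
 \lim_{T\to\infty}\,(aT)^{1-\alpha/2}\,\sup_{b\in\RR}\dTV(Z_T)
 =\frac{\sigma}{\pi\sqrt{2\kappa}}\,\max_{\beta\in\RR}G(\beta)\in(0,\infty),
\end{equation}
where
\begin{equation}\label{defG}
 G(\beta):=\int_{s_\beta}^\infty\frac{s\,\ee^{-s}}{\sqrt{s^\alpha+\beta s}}\,\dd s,
 \qquad s_\beta:=\max(-\beta,0)^{1/(\alpha-1)} .
\end{equation}

Section \ref{S2} introduces a class of CBI processes that contains \eqref{SDE}. In Section \ref{S3} we continue the Laplace transform of $A_T$ to complex values of $b$ and bound the radius of continuation from below. Section \ref{S4} turns this into estimates for all Hermite moments of $Z_T$. The idea of expressing the bias of such a statistic through a derivative in the parameter is familiar from sequential analysis, in particular from work following Woodroofe \cite{Woo}, where coverage probabilities are averaged over the parameter. Here all derivatives are bounded at each parameter value. Section \ref{S5} contains the Berry--Esseen inequality (Theorem \ref{ThmBE}) and the criterion for uniform asymptotic normality (Theorem \ref{ThmIff}). We then return to \eqref{SDE}. Section \ref{S6} gives Edgeworth expansions in total variation (Theorem \ref{ThmEdge}). Section \ref{S7} proves \eqref{main} and gives the rates for fixed $b$ (Theorem \ref{ThmRate}). Section \ref{S8} describes the MLE under deterministic scaling when $b$ varies with $T$, which covers the critical case. Two appendices collect standard facts.

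To our knowledge, the uniformity in $b$, the sharp error bounds and the infinite variance criterion are new. Martingale limit theorems as used in \cite{BBKP}, and Berry--Esseen bounds such as those of Fan and Shao \cite{FS}, require a deterministic normalization of $A_T$. The proof of Theorem \ref{ThmDet} (iii) shows that in part of the supercritical region no such normalization exists. Our method does not need one.

\section{Preliminaries}\label{S2}

We write $\wedge$ and $\vee$ for minimum and maximum, and $u^+:=u\vee0$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The total variation distance of two laws is the largest difference of their values on a Borel set. The Hermite polynomials are defined by $\ee^{uz-u^2/2}=\sum_{k\geq0}\He_k(z)u^k/k!$. Up to the end of Section \ref{S5}, the letter $C$ denotes absolute constants.

Let $m$ be a measure on $(0,\infty)$ with $\int(y\wedge y^2)\,m(\dd y)<\infty$. Let $\widetilde\mu$ be a compensated Poisson random measure with intensity $\dd s\,m(\dd y)\,\dd u$, independent of $W$. For $a,y_0\geq0$, $b\in\RR$ and $\sigma>0$, the equation
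\begin{equation}\label{CBI}
 Y_t=y_0+\int_0^t(a-bY_s)\,\dd s+\sigma M_t
 +\int_0^t\!\int_0^\infty\!\!\int_0^{Y_{s-}}y\,\widetilde\mu(\dd s,\dd y,\dd u),
 \qquad M_t:=\int_0^t\sqrt{Y_s}\,\dd W_s,
\end{equation}
has a pathwise unique non-negative strong solution, see \cite{DL,FL}. It is a CBI process with branching mechanism
\[
 R(z)=bz+\frac{\sigma^2}{2}z^2+\int_0^\infty(\ee^{-zy}-1+zy)\,m(\dd y).
\]
When $m(\dd y)$ is a suitable multiple of $y^{-1-\alpha}\dd y$, the integral equals $\kappa z^\alpha$ and we recover the law of \eqref{SDE}, see \cite[Proposition 2.1]{BBKP}. Throughout the paper $T>0$, and we assume that
\[
 x:=y_0+aT>0 .
\]
The dependence on $b$ is indicated by a subscript only when needed.

\begin{Pro}\label{ProBasic}
{\rm(i)} For $q>0$ we have $\EE_b(\ee^{-qA_T})=\ee^{-H_b(q)}$, where
\begin{equation}\label{ODE}
 H_b(q):=y_0\psi(T)+a\int_0^T\psi(t)\,\dd t,\qquad \psi'=q-R(\psi),\quad\psi(0)=0 .
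\end{equation}
{\rm(ii)} For $w\in\RR$ and every bounded measurable functional $g$ of $(Y_t)_{t\in[0,T]}$,
\begin{equation}\label{Girs}
 \EE_{b+w}(g)=\EE_b\Bigl(g\,\exp\Bigl\{-\frac{w}{\sigma}M_T-\frac{w^2}{2\sigma^2}A_T\Bigr\}\Bigr).
\end{equation}
\end{Pro}

\noindent{\bf Proof.}
For \eqref{SDE} these statements are contained in \cite[Theorem 3.1 and Proposition 4.1]{BBKP}. In general, It\^o's formula shows that $\exp\{-\psi(T-t)Y_t-qA_t-a\int_0^{T-t}\psi(s)\,\dd s\}$, $t\in[0,T]$, is a bounded martingale, which gives (i). Part (ii) is recalled in Appendix \ref{AppA}.
\proofend

\medskip
The function $R$ is strictly convex on $[0,\infty)$ and tends to infinity. Its second derivative $R''(z)=\sigma^2+\int y^2\ee^{-zy}m(\dd y)$ is non-increasing. Our error bounds are expressed through
\begin{equation}\label{defeps}
 K:=\inf_{z>0}\,(1+xz)R''(z)\geq\sigma^2,\qquad
 \vare:=\frac{\sigma}{\sqrt{K\vee(bx)}}\leq1 .
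\end{equation}
Note that $K$ does not depend on $b$. For $z>0$ put
\[
 P(z):=\frac{R(z)}{z},\qquad S(z):=z^2P'(z)=zR'(z)-R(z)=\int_0^zsR''(s)\,\dd s .
\]
Then $S$ is increasing, $P'(z)=\int_0^1sR''(sz)\,\dd s$ is non-increasing, and
\begin{equation}\label{Pprime}
 P'(z)\geq\frac{R''(z)}{2}\geq\frac{K}{2(1+xz)} .
\end{equation}

Let $\theta$ be the largest zero of $R$; it is positive exactly when $b<0$. For $q>0$ let $z_q>\theta$ be the solution of $R(z_q)=q$, and put
\[
 \zeta=\zeta(q):=(qT)\wedge z_q .
\]
By convexity, $R(z)\leq qz/z_q$ on $[0,z_q]$. Hence the solution of \eqref{ODE} is increasing and
\begin{equation}\label{psibounds}
 z_q(1-\ee^{-qt/z_q})\leq\psi(t)\leq z_q .
\end{equation}
Since $1-\ee^{-s}\geq(s\wedge1)/2$, we get $\psi(t)\geq t\zeta/(2T)$ on $[0,T]$, and therefore
\begin{equation}\label{Hlower}
 H(q)\geq\frac{x\zeta(q)}{4}.
\end{equation}
Letting $q\to\infty$ shows that $A_T>0$ almost surely. As $\sigma M$ is the continuous martingale part of $Y$, the exponential in \eqref{Girs} is the likelihood ratio. Maximizing it in $w$ gives
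\begin{equation}\label{MLE}
 \hb_T-b=-\frac{\sigma M_T}{A_T},\qquad Z_T=-\frac{M_T}{\sqrt{A_T}} .
\end{equation}

\section{Laplace transform of $\int_0^TY_s\,\dd s$ for complex growth rates}\label{S3}

The function $R$ is holomorphic on $\{\re z>0\}$, where $|R''(z)|\leq R''(\re z)$. To stay away from the boundary point $0$, we consider for $w\in\CC$ and $u_0>0$ the equation
\begin{equation}\label{cODE}
 \chi'=q-R(\chi)-w\chi,\qquad\chi(0)=u_0 .
\end{equation}

\begin{Rem}\label{RemVitali}
Let $U$ be an open disc centered at $0$. Suppose that, for all $w\in U$ and all small $u_0$, the solution of \eqref{cODE} exists on $[0,T]$ with $\re\chi>0$, and that it is bounded uniformly in $(t,w,u_0)$. Then the functions $w\mapsto y_0\chi(T)+a\int_0^T\chi(t)\,\dd t$ are holomorphic and uniformly bounded on $U$. For real $w$ they converge to $H_{b+w}(q)$ as $u_0\downarrow0$, because $R$ is locally Lipschitz on $[0,\infty)$. By Vitali's theorem they converge on all of $U$ to a holomorphic function, which we again denote by $H_{b+w}(q)$.
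\proofend
\end{Rem}

The size of the disc is governed by
\begin{equation}\label{deftau}
 \tau=\tau(q):=T\wedge\inf_{0\leq\ell<z_q}
 \biggl\{\int_0^\ell\frac{\dd z}{q-R(z)}+2\sup_{\ell\leq z\leq z_q}\frac{z}{q+S(z)}\biggr\}.
\end{equation}

\begin{Thm}\label{ThmCont}
For each $q>0$, the function $w\mapsto H_{b+w}(q)$ extends holomorphically to the disc $|w|<1/(5\tau(q))$. On this disc $|H_{b+w}(q)-H_b(q)|\leq H_b(q)/4$.
\end{Thm}

\noindent{\bf Proof.}
Fix $u_0\in(0,z_q)$. In this proof $\psi$ denotes the solution of \eqref{cODE} with $w=0$. It is increasing and takes values in $[u_0,z_q)$. Write $\chi=(1+v)\psi$, so that $v(0)=0$. A direct computation gives
\[
 v'=-\lambda v-\frac{r}{\psi}-w(1+v),\qquad
 \lambda:=\frac{q+S(\psi)}{\psi},\qquad r:=R(\psi+v\psi)-R(\psi)-v\psi R'(\psi).
\]
The rate $\lambda$ is positive whatever the sign of $b$. As long as $|v|\leq1/4$, Taylor's formula and \eqref{Pprime} yield
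\[
 |r|\leq\frac{|v|^2\psi^2}{2}R''\Bigl(\frac{3\psi}{4}\Bigr)
 \leq\frac{16}{9}|v|^2S\Bigl(\frac{3\psi}{4}\Bigr)\leq\frac{|v|}{2}S(\psi).
\]
Thus $|v|'\leq-\lambda|v|/2+5|w|/4$ almost everywhere, and
\[
 |v(t)|\leq\frac{5|w|}{4}\int_0^t\exp\Bigl\{-\frac12\int_s^t\lambda(u)\,\dd u\Bigr\}\,\dd s .
\]
The outer integral is at most $T$. Given $\ell\in[0,z_q)$, the times $s$ with $\psi(s)<\ell$ contribute at most $\int_0^\ell\dd z/(q-R(z))$ to it. The later times contribute at most $2\sup_{\ell\leq z\leq z_q}z/(q+S(z))$. Hence $|v(t)|\leq5|w|\tau/4<1/4$. By continuity, $\chi$ exists on $[0,T]$ and $|\chi-\psi|\leq\psi/4$ there. Now apply Remark \ref{RemVitali}.
\proofend

\medskip
We shall measure $w$ in units of $\sigma\sqrt q$. In these units the radius of the disc is $1/\eta$, where
\[
 \eta=\eta(q):=5\sigma\sqrt q\,\tau(q).
\]

\begin{Lem}\label{LemEta}
We have $\tau\leq2\zeta/q$, and $\tau\leq2/b$ if $b>0$. Moreover,
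\[
 \eta\leq20\vare\sqrt{1+x\zeta}\leq40\vare\sqrt{1+H(q)} .
\]
\end{Lem}

\noindent{\bf Proof.}
Taking $\ell=0$ in \eqref{deftau} gives $\tau\leq2\zeta/q$. By \eqref{Pprime}, we have $q+S(z)\geq q+Kz^2/4\geq z\sqrt{Kq}$ for $z\leq1/x$, and $S(z)\geq Kz/(4x)$ for $z\geq1/x$. So $\tau\leq(2/\sqrt{Kq})\vee(8x/K)$. Together with $q\tau\leq2\zeta$ this gives $q\tau^2\leq16(1+x\zeta)/K$. If $b>0$, then $q=R(z_q)\geq b\zeta$, whence $\tau\leq2/b$ and $q\tau^2\leq4x\zeta/(bx)$. This proves the first bound on $\eta$. The second follows from \eqref{Hlower}.
\proofend

\medskip
We also need an integrated version of this bound. Put
\begin{equation}\label{defJ}
 \omega(q):=(H(q)\wedge1)\,\ee^{-H(q)/4},\qquad J:=\int_0^\infty\eta(q)\,\omega(q)\,\frac{\dd q}{q}.
\end{equation}

\begin{Pro}\label{ProJ}
We have $J\leq C\vare$.
\end{Pro}

\noindent{\bf Proof.}
Let $q_*:=R(2\theta)$, which is zero if $b\geq0$.

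{\sl The range $q>q_*$.} Here $z_q>2\theta$. The tangent to $R$ at $\theta$ gives $-R(z)\leq\theta R'(\theta)\leq q_*$ for all $z\geq0$. Thus $\psi'\leq2q$ in \eqref{ODE}, and $H\leq2x\zeta$. For $z\geq2\theta$ we have $P(z)\geq P(z)-P(z/2)\geq zP'(z)/2$. This means $S(z)\leq2R(z)$, that is, $zR'(z)\leq3R(z)$. Consequently the derivative of $\log z_q$ with respect to $\log q$ is at least $1/3$, and the same holds almost everywhere for $\log\zeta$. By Lemma \ref{LemEta}, \eqref{Hlower} and the substitution $s=x\zeta(q)$,
\[
 \int_{q_*}^\infty\eta\,\omega\,\frac{\dd q}{q}
 \leq3\int_0^\infty20\vare\sqrt{1+s}\;2s\,\ee^{-s/16}\,\frac{\dd s}{s}\leq C\vare .
\]

{\sl The range $q\leq q_*$.} Now $b<0$, $\vare=\sigma/\sqrt K$ and $\theta<z_q\leq2\theta$. It suffices to show that
\begin{equation}\label{goal}
 \int_0^{q_*}\tau(q)\,\ee^{-x\zeta(q)/16}\,\frac{\dd q}{\sqrt q}\leq\frac{C}{\sqrt K}.
\end{equation}
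Suppose that $\ell\in(0,\theta/2]$ and $\gamma>0$ satisfy
\begin{equation}\label{pair}
 -P(z)\geq\gamma\quad\text{on }(0,\ell],\qquad S(z)\geq\gamma z\quad\text{on }[\ell,2\theta].
\end{equation}
Then \eqref{deftau} gives
\begin{equation}\label{taulog}
 \tau(q)\leq\frac1\gamma\log\Bigl(1+\frac{\gamma\ell}{q}\Bigr)+\Bigl(T\wedge\frac2\gamma\Bigr),
 \qquad\text{where}\qquad
 \int_0^\infty\frac1\gamma\log\Bigl(1+\frac{\gamma\ell}{q}\Bigr)\frac{\dd q}{\sqrt q}
 =2\pi\sqrt{\frac\ell\gamma}.
\end{equation}

First take $\ell=\theta/2$ and $\gamma=\ell P'(\theta)$. For $z\leq\ell$ we have $-P(z)\geq P(\theta)-P(\ell)\geq\gamma$. On $[\ell,\theta]$ we have $S(z)/z=zP'(z)\geq\gamma$, and on $[\theta,2\theta]$ we have $S(z)/z\geq S(\theta)/(2\theta)=\gamma$. So \eqref{pair} holds. Also $q_*=2\theta P(2\theta)\leq2\theta^2P'(\theta)=8\gamma\ell$. By \eqref{taulog} and \eqref{Pprime},
\begin{equation}\label{first}
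 \int_0^{q_*}\tau(q)\,\frac{\dd q}{\sqrt q}\leq C\sqrt{\frac\ell\gamma}
 =\frac{C}{\sqrt{P'(\theta)}}\leq C\sqrt{\frac{1+x\theta}{K}} .
\end{equation}
This proves \eqref{goal} if $x\theta\leq2$.

Let $x\theta>2$. For $q\geq\theta/T$ we have $\zeta\geq\theta$, so by \eqref{first} these values of $q$ contribute at most $CK^{-1/2}\sqrt{1+x\theta}\,\ee^{-x\theta/16}\leq CK^{-1/2}$ to \eqref{goal}. For $q<\theta/T$ we have $\zeta=qT$, and we take $\ell=1/x$ and $\gamma=K\ell/6$. By \eqref{Pprime}, $-P(z)\geq P(2\ell)-P(\ell)\geq\gamma$ for $z\leq\ell$, and $S(z)/z\geq K\ell/4$ for $z\geq\ell$. So \eqref{pair} holds again. Since $T\wedge(2/\gamma)\leq\sqrt{2T/\gamma}$, the remaining contribution is at most
\[
 2\pi\sqrt{\frac6K}+\sqrt{\frac{2T}{\gamma}}\int_0^\infty\ee^{-xTq/16}\frac{\dd q}{\sqrt q}
 =2\pi\sqrt{\frac6K}+4\sqrt{\frac{12\pi}{K}} .
\]
This proves \eqref{goal}.
\proofend

\section{Hermite moments of the randomly scaled MLE}\label{S4}

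For integers $k\geq0$ and for $q>0$ put
\[
 h_k:=\frac{\EE(\He_k(Z_T))}{k!},\qquad
 c_k(q):=\frac1{k!}\EE\bigl(\He_k(Z_T)\,(qA_T)^{k/2}\,\ee^{-qA_T}\bigr).
\]
Thus $h_0=1$ and $h_1=\EE(Z_T)$. The existence of these expectations is part of the next result.

\begin{Thm}\label{ThmHerm}
All moments of $Z_T$ are finite, and the following statements hold.

\noindent{\rm(i)} The numbers $c_k(q)$ are the Taylor coefficients at $0$ of $u\mapsto\exp\{-H_{b+\sigma\sqrt q\,u}(q)\}$, and
\begin{equation}\label{ck}
 |c_k(q)|\leq\eta(q)^k\,\omega(q)\,\ee^{-H(q)/4},\qquad k\geq1 .
\end{equation}
{\rm(ii)} There is an absolute constant $C_0$ such that
\begin{equation}\label{hk}
 h_k=\frac1{\Gamma(k/2)}\int_0^\infty c_k(q)\,\frac{\dd q}{q}
 \qquad\text{and}\qquad|h_k|\leq(C_0\vare)^k,\qquad k\geq1 .
\end{equation}
{\rm(iii)} If $t\in\RR$ and $\sum_k|h_k||t|^k<\infty$, then $\EE(\ee^{\ii tZ_T})=\ee^{-t^2/2}\sum_{k\geq0}h_k(\ii t)^k$.
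\end{Thm}

\noindent{\bf Proof.}
By \eqref{Girs} and \eqref{MLE}, for real $u$,
\[
 \exp\{-H_{b+\sigma\sqrt q\,u}(q)\}
 =\EE\Bigl(\exp\Bigl\{u\sqrt{qA_T}\,Z_T-\frac{u^2}{2}qA_T\Bigr\}\,\ee^{-qA_T}\Bigr).
\]
Expand the first exponential in Hermite polynomials. We have $\sum_k|\He_k(z)|r^k/k!\leq\ee^{r|z|+r^2/2}$ for $r\geq0$. So for $|u|\leq1$ the resulting series is dominated by $\exp\{\sqrt q\,|M_T|-qA_T/2\}$. This variable has expectation at most $2$, because $\exp\{\pm\sqrt q\,M_t-qA_t/2\}$ are supermartingales. Hence the $c_k(q)$ exist and are the Taylor coefficients. By Theorem \ref{ThmCont}, on the disc $|u|<1/\eta$ the function in (i) differs from $\ee^{-H}$ by at most $\ee^{-H}(\ee^{H/4}-1)\leq\omega\,\ee^{-H/4}$. Cauchy's inequality gives \eqref{ck}.

By Lemma \ref{LemEta} and Stirling's formula,
\begin{equation}\label{Stirling}
 \eta^{k-1}\ee^{-H/4}\leq(40\vare)^{k-1}\sup_{s\geq0}\,(1+s)^{(k-1)/2}\ee^{-s/4}
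 \leq C^k\vare^{k-1}\Gamma(k/2).
\end{equation}
Proposition \ref{ProJ} now shows that $\int_0^\infty|c_k(q)|\,\dd q/q\leq(C_0\vare)^k\Gamma(k/2)$. On the other hand,
\[
 \int_0^\infty(qA_T)^{k/2}\ee^{-qA_T}\,\frac{\dd q}{q}=\Gamma(k/2)\qquad\text{almost surely.}
\]
For even $k$ the polynomial $\He_k$ is bounded below. Tonelli's theorem, applied after adding a constant to it, gives \eqref{hk} for such $k$. In particular all moments of $Z_T$ are finite. Fubini's theorem then gives \eqref{hk} for odd $k$.

Finally, $\EE(Z_T^n)/n!=\sum_{0\leq j\leq n/2}h_{n-2j}/(2^jj!)$. Under the assumption of (iii) this yields $\EE(\cosh(tZ_T))<\infty$. We may therefore expand $\ee^{\ii tZ_T}$ under the expectation, and (iii) follows.
\proofend

\begin{Rem}\label{RemMean}
Let $D:=-\partial\psi/\partial b$. By \eqref{ODE}, $D'=\psi-R'(\psi)D$ and $D(0)=0$, so $D\geq0$. Hence
\[
 c_1(q)=\sigma\sqrt q\,\ee^{-H(q)}\Bigl(y_0D(T)+a\int_0^TD(t)\,\dd t\Bigr)\geq0,
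\]
and $h_1\geq0$.
\proofend
\end{Rem}

\section{Uniform normal approximation of the MLE}\label{S5}

\begin{Thm}\label{ThmBE}
There is an absolute constant $C$ such that, for every process \eqref{CBI} and every $T>0$ with $x=y_0+aT>0$,
\[
 \dK(Z_T)\leq C\vare=\frac{C\sigma}{\sqrt{K\vee(bx)}} .
\]
\end{Thm}

\noindent{\bf Proof.}
For $|t|\leq t_0:=1/(2C_0\vare)$, Theorem \ref{ThmHerm} gives $|\EE(\ee^{\ii tZ_T})-\ee^{-t^2/2}|\leq2C_0\vare|t|\,\ee^{-t^2/2}$. Insert this into Esseen's inequality \eqref{Esseen}.
\proofend

\begin{Thm}\label{ThmIff}
Fix $a,\sigma>0$, $y_0\geq0$ and $m$ in \eqref{CBI}. The following are equivalent:
\begin{enumerate}
\item[{\rm(i)}] $\sup_{b\in\RR}\dK(Z_T)\to0$ as $T\to\infty$;
\item[{\rm(ii)}] for $b=0$ we have $Z_T\distr\cN(0,1)$ as $T\to\infty$;
\item[{\rm(iii)}] $\int_0^\infty y^2\,m(\dd y)=\infty$.
\end{enumerate}
\end{Thm}

\noindent{\bf Proof.}
Splitting the infimum in \eqref{defeps} at $z=x^{-1/2}$ gives $K\geq R''(x^{-1/2})\wedge(\sigma^2\sqrt x)$. Under (iii) this tends to infinity, so Theorem \ref{ThmBE} yields (i). Clearly (i) implies (ii).

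Suppose that (iii) fails, so that $V:=R''(0+)<\infty$. Let $b=0$, $T\geq1$ and $q\in[T^{-2},2T^{-2}]$. On $[0,T]$ we have $\psi\leq2/T$, hence $R(\psi)\leq V\psi/T$ and $R'(\psi)\leq2V/T$. It follows that $\psi(t)\geq\ee^{-V}qt$, $D(t)\geq\ee^{-3V}qt^2/2$ and $H(q)\leq2(y_0+a)$. By Remark \ref{RemMean},
\[
 c_1(q)\geq\frac{\sigma a}{6}\,\ee^{-3V-2(y_0+a)}
\]
for these $q$, and $c_1\geq0$ elsewhere. Thus $\inf_{T\geq1}\EE(Z_T)>0$ by \eqref{hk}. Since $\EE(Z_T^2)=1+2h_2$ is bounded, the variables $Z_T$ are uniformly integrable, and (ii) fails.
\proofend

\section{Edgeworth expansion of the MLE in the stable case}\label{S6}

From now on $Y$ is the stable CIR process \eqref{SDE}, so $R(z)=bz+\sigma^2z^2/2+\kappa z^\alpha$. In this section $c$ and $C$ are positive constants depending only on $(\sigma,\delta,\alpha)$, and $C_n$ may also depend on $n$. Since $s^{2-\alpha}\leq1+s$, we have $K\geq(\alpha-1)\delta^\alpha x^{2-\alpha}$. Also $S(z)\geq(\alpha-1)\kappa z^\alpha$. Taking $\ell=0$ in \eqref{deftau}, we obtain for all $b\in\RR$
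\begin{equation}\label{stable}
 \vare\leq Cx^{\alpha/2-1},\qquad\tau(q)\leq Cq^{1/\alpha-1}.
\end{equation}

Bounds in total variation require control of the characteristic function on the whole line. For this we need the function in Theorem \ref{ThmHerm} (i) on a disc of radius larger than $\sqrt2$. Theorem \ref{ThmCont} provides such a disc when $\eta(q)\leq1/2$. For the other values of $q$ we use the jumps.

\begin{Lem}\label{LemBad}
There are $c,\nu>0$, depending only on $(\sigma,\delta,\alpha)$, with the following property. If $\eta(q)>1/2$, then $q\geq c$ and $\nu q^{\alpha/2}\leq q$, the function $w\mapsto H_{b+w}(q)$ extends holomorphically to the disc $|w|^2<2\sigma^2(q+\nu q^{\alpha/2})$, and on this disc
\[
 \re H_{b+w}(q)\geq c\,x\,q^{(\alpha-1)/2}.
\]
\end{Lem}

\noindent{\bf Proof.}
We have $\tau>1/(10\sigma\sqrt q)$. By \eqref{stable}, \eqref{deftau} and Lemma \ref{LemEta}, this implies
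\begin{equation}\label{bad}
 q\geq c,\qquad T\geq\frac1{10\sigma\sqrt q},\qquad b\leq20\sigma\sqrt q .
\end{equation}
Let $\nu\in(0,1)$ be so small that $\nu q^{\alpha/2}\leq q$ for all such $q$. Then $|w|\leq2\sigma\sqrt q$ on the disc. Write $w=w_1+\ii w_2$, and let $\chi=\chi_1+\ii\chi_2$ solve \eqref{cODE} with $u_0\leq1$. While $\chi_1>0$,
\[
 \chi_1'=Q(\chi_2)-(b+w_1)\chi_1-\frac{\sigma^2}2\chi_1^2-\kappa\re(\chi^\alpha),
 \qquad Q(s):=q+w_2s+\frac{\sigma^2}2s^2 .
\]
Since $\cos(\pi\alpha/2)<0$, homogeneity and continuity give $\re(\chi^\alpha)\leq C\chi_1^\alpha-c|\chi_2|^\alpha$ on the closed right half-plane. Put $\chi_*:=\nu q^{(\alpha-1)/2}$. Whenever $0<\chi_1\leq\chi_*$, we obtain from \eqref{bad}
\[
 \chi_1'\geq Q(\chi_2)+c|\chi_2|^\alpha-C\nu q^{\alpha/2},
\]
with $c$ and $C$ independent of $\nu$. If $|\chi_2|\leq\sqrt q/(4\sigma)$, then $Q(\chi_2)\geq q/2\geq cq^{\alpha/2}$. Otherwise $|\chi_2|^\alpha\geq cq^{\alpha/2}$, while $Q\geq q-w_2^2/(2\sigma^2)\geq-\nu q^{\alpha/2}$. We can therefore fix $\nu$ so small that $\chi_1'\geq cq^{\alpha/2}$ whenever $0<\chi_1\leq\chi_*$. Hence, as long as the solution exists,
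\[
 \chi_1(t)\geq\chi_*\wedge(u_0+cq^{\alpha/2}t).
\]
Moreover $\re\chi>0$ and $\re(\chi^{\alpha-1})>0$, so that $\frac12(|\chi|^2)'\leq q|\chi|+|b+w_1||\chi|^2$. Thus $\chi$ exists on $[0,T]$ and is bounded uniformly in $(t,w,u_0)$. By \eqref{bad}, $\chi_1(t)\geq c\,q^{(\alpha-1)/2}t/T$ on $[0,T]$. Remark \ref{RemVitali} completes the proof.
\proofend

\begin{Thm}\label{ThmEdge}
Let $a,y_0\geq0$, $b\in\RR$ and $T>0$ satisfy $x=y_0+aT\geq1$. Then $Z_T$ has a continuous density $f$, and for every integer $n\geq0$,
\begin{equation}\label{Edge}
 \int_\RR\Bigl|f(z)-\varphi(z)\sum_{k=0}^nh_k\He_k(z)\Bigr|\,\dd z
 \leq C_n(\vare^{n+1}+\ee^{-cx}).
\end{equation}
In particular, uniformly in $b\in\RR$,
\begin{equation}\label{unif}
 \dTV(Z_T)\leq Cx^{-(1-\alpha/2)},\qquad
 \sup_{z>0}\Bigl|\PP\Bigl(|\hb_T-b|\leq\frac{\sigma z}{\sqrt{A_T}}\Bigr)-(2\Phi(z)-1)\Bigr|
 \leq Cx^{-(2-\alpha)} .
\end{equation}
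\end{Thm}

\noindent{\bf Proof.}
Let first $n\geq1$, and put
\[
 \Delta(t,q):=\ee^{-t^2/2}\sum_{k>n}\frac{|c_k(q)|\,|t|^k}{\Gamma(k/2)} .
\]
If $\eta(q)\leq1/2$, then \eqref{ck}, \eqref{series} and \eqref{Stirling} give
\[
 \Delta(t,q)\leq C(\eta|t|)^{n+1}\ee^{-t^2/4}\,\omega\,\ee^{-H/4}
 \leq C_n\vare^n|t|^{n+1}\ee^{-t^2/4}\,\eta\,\omega .
\]
If $\eta(q)>1/2$, put $s:=\nu q^{\alpha/2-1}\in(0,1]$. Lemma \ref{LemBad} and Cauchy's inequality give $|c_k(q)|\leq(2+2s)^{-k/2}\exp\{-cxq^{(\alpha-1)/2}\}$. By \eqref{series} with $j=2$,
\[
 \Delta(t,q)\leq Ct^2\ee^{-st^2/4}\exp\{-cxq^{(\alpha-1)/2}\}.
\]
In this case $q\geq c$, so $\int_\RR t^2\ee^{-st^2/4}\dd t=Cs^{-3/2}\leq Cq$. The two bounds show that $\int_0^\infty\Delta(t,q)\,\dd q/q$ is finite for every $t$, and that
\[
 \int_\RR\int_0^\infty\Delta(t,q)\,\frac{\dd q}{q}\,\dd t
 \leq C_n\vare^nJ+C\int_c^\infty\exp\{-cxq^{(\alpha-1)/2}\}\,\dd q
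 \leq C_n\vare^nJ+C\ee^{-cx}.
\]
By \eqref{hk}, part (iii) of Theorem \ref{ThmHerm} therefore applies to all $t$, and the characteristic function of $Z_T$ is integrable. So $f$ exists and is continuous.

Let $g_n:=f-\varphi\sum_{k\leq n}h_k\He_k$. The Fourier transform of $\varphi\,\He_k$ is $(\ii t)^k\ee^{-t^2/2}$, so Fourier inversion gives the first inequality in
\begin{equation}\label{gn}
 \|g_n\|_\infty\leq C_n\vare^nJ+C\ee^{-cx},\qquad\|g_n\|_1\leq C_n\|g_n\|_\infty^{2/3}.
\end{equation}
For the second, note that $\int z^2|g_n(z)|\,\dd z\leq C_n$ by \eqref{hk}. Hence $\|g_n\|_1\leq2r\|g_n\|_\infty+C_nr^{-2}$ for all $r>0$, and we optimize in $r$.

Now let $n\geq0$. Applying \eqref{gn} with $2n+1$ in place of $n$, and using $J\leq C\vare$ and $\vare\leq1$, we get $\|g_{2n+1}\|_1\leq C_n(\vare^{n+1}+\ee^{-cx})$. By \eqref{hk}, $\|g_n-g_{2n+1}\|_1\leq C_n\vare^{n+1}$. This proves \eqref{Edge}. The bounds \eqref{unif} follow from the cases $n=0$ and $n=1$ and from \eqref{stable}, because $\varphi\,\He_1$ is odd.
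\proofend

\section{Exact rates of convergence in the stable case}\label{S7}

In the rest of the paper $a,\sigma,\delta>0$, $y_0\geq0$ and $\alpha\in(1,2)$ are fixed, and constants may depend on them. We let $T\to\infty$, possibly along a sequence, and allow $b=b_T$ to depend on $T$. We assume that
\begin{equation}\label{beta}
 \beta_T:=\frac{b_T\,x^{\alpha-1}}{\kappa}\to\beta\in[-\infty,\infty].
\end{equation}
Put
\[
 q_T:=\kappa x^{-\alpha}(1+\beta_T^+),\qquad
 r_T:=\frac{\sigma}{x\sqrt{q_T}}=\frac{\sigma x^{\alpha/2-1}}{\sqrt{\kappa(1+\beta_T^+)}}\to0 .
\]
Let $\rho(s):=(s^\alpha+\beta s)/(1+\beta^+)$ if $\beta\in\RR$, and $\rho(s):=s$ if $\beta=\infty$. For $p>0$ let $s(p)$ be the positive solution of $\rho(s)=p$.

\begin{Lem}\label{LemMean}
If $\beta>-\infty$, then $H(q_Tp)\to s(p)$ and $\eta(q_Tp)\to0$ for every $p>0$, and
\[
 \frac{h_1}{r_T}\to\frac1{\sqrt\pi}\int_{\{s>0:\,\rho(s)>0\}}\frac{s\,\ee^{-s}}{\sqrt{\rho(s)}}\,\dd s .
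\]
If $\beta=-\infty$, then $h_1/r_T\to0$.
\end{Lem}

\noindent{\bf Proof.}
Let $q=q_Tp$. The number $s_T(p):=xz_q$ is the positive solution of $\rho_T(s)=p$, where
\[
 \rho_T(s):=\frac{R(s/x)}{q_T}
 =\frac{s^\alpha+\beta_Ts+\frac{\sigma^2}{2\kappa}x^{\alpha-2}s^2}{1+\beta_T^+}.
\]
Further, $\Theta_T:=xq_TT\geq\kappa Tx^{1-\alpha}\to\infty$, and $x\zeta(q)=(p\Theta_T)\wedge s_T(p)$.

We first find a dominating function. If $\beta_T\leq1$, use $\tau\leq Cq^{1/\alpha-1}$. If $\beta_T>1$, use $\tau\leq2/b_T$. In both cases
\[
 \frac{\eta(q_Tp)}{r_T}=5\sqrt p\;xq_T\tau\leq C(p^{1/\alpha-1/2}+p^{1/2}).
\]
In particular $\eta(q_Tp)\to0$. For large $T$ we have $\rho_T(s)\leq3s^2$ for all $s\geq1$, so \eqref{Hlower} gives $H(q_Tp)\geq\sqrt p/8$ for all $p\geq3$. By \eqref{ck} and $\alpha<2$, the functions $c_1(q_Tp)/r_T$ have a common majorant that is integrable with respect to $\dd p/p$. In view of \eqref{hk}, it remains to find their pointwise limit.

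If $\beta=-\infty$, then $s_T(p)\to\infty$. Hence $H(q_Tp)\to\infty$ and the limit is $0$.

Let $\beta>-\infty$. Then $s_T(p)\to s(p)$ and $qT/z_q=p\Theta_T/s_T(p)\to\infty$. By \eqref{psibounds}, $H(q_Tp)\to s(p)$. Replacing $b_T$ by $b_T+xq_Tw$, with $q_T$ unchanged, adds $ws$ to $\rho_T(s)$. So for small real $w$ the same argument shows that $H_{b_T+xq_Tw}(q_Tp)$ converges to the positive solution of $\rho(s)+ws=p$. Since $xq_T\tau\leq2s_T(p)/p$ is bounded, Theorem \ref{ThmCont} shows that these functions of $w$ are holomorphic and uniformly bounded on a fixed disc. Their derivatives at $0$ therefore converge to $-s(p)/\rho'(s(p))$. Consequently
\[
 \frac{c_1(q_Tp)}{r_T}\to\sqrt p\;\frac{s(p)\,\ee^{-s(p)}}{\rho'(s(p))}.
\]
Integrate against $\dd p/(p\sqrt\pi)$ and substitute $p=\rho(s)$.
\proofend

\begin{Thm}\label{ThmRate}
Let $d$ be either $\dK$ or $\dTV$. Let $G$ be given by \eqref{defG}, with $G(\pm\infty):=0$.

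\noindent{\rm(i)} Under \eqref{beta}, $(aT)^{1-\alpha/2}\,d(Z_T)\to\sigma G(\beta)/(\pi\sqrt{2\kappa})$.

\noindent{\rm(ii)} The function $G$ attains its maximum, every maximizer lies in $(-\infty,0)$, and
\[
 \lim_{T\to\infty}(aT)^{1-\alpha/2}\sup_{b\in\RR}d(Z_T)
 =\frac{\sigma}{\pi\sqrt{2\kappa}}\max_{\beta\in\RR}G(\beta).
\]
{\rm(iii)} For fixed $b$, as $T\to\infty$,
\[
 d(Z_T)\sim\frac{\sigma}{\sqrt{8\pi abT}}\quad\text{if }b>0,\qquad
 d(Z_T)\sim\frac{\sigma\,\Gamma(2-\alpha/2)}{\pi\sqrt{2\kappa}\,(aT)^{1-\alpha/2}}\quad\text{if }b=0 .
\]
If $b<0$, then $d(Z_T)=O(\ee^{-cT})$ for some $c>0$ depending also on $b$.
\end{Thm}

\noindent{\bf Proof.}
The signed measure $h_1z\varphi(z)\,\dd z$ has total mass zero and total variation $2h_1/\sqrt{2\pi}$, and its distribution function is $-h_1\varphi$. So \eqref{Edge} with $n=1$ gives, for both distances and uniformly in $b$,
\begin{equation}\label{dh}
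 d(Z_T)=\frac{h_1}{\sqrt{2\pi}}+O(\vare^2+\ee^{-cx}).
\end{equation}
Part (i) now follows from Lemma \ref{LemMean}, \eqref{stable} and $x\sim aT$.

The limit in (ii) follows from (i), since $[-\infty,\infty]$ is compact and every $\beta$ occurs in \eqref{beta}. As (i) holds along all sequences with $\beta_T\to\beta$, a diagonal argument shows that $G$ is continuous on $[-\infty,\infty]$. Hence its maximum is attained, at a finite point. Clearly $G$ is decreasing on $[0,\infty)$. For $\beta<0$, the inequality $(1-u)^{-1/2}\geq1+u/2$ gives
\[
 G(\beta)-G(0)\geq\frac{|\beta|}2\int_{s_\beta}^\infty s^{2-3\alpha/2}\ee^{-s}\,\dd s-s_\beta^{2-\alpha/2}.
\]
This is positive for small $|\beta|$, because $|\beta|=s_\beta^{\alpha-1}$ and $2-\alpha/2>\alpha-1$. This proves (ii).

The case $b=0$ of (iii) is part of (i). For fixed $b>0$ we have $\beta=\infty$, $r_T\sim\sigma/\sqrt{abT}$ and $h_1/r_T\to\Gamma(3/2)/\sqrt\pi=1/2$. Since $\vare^2\leq\sigma^2/(bx)$, the claim follows from \eqref{dh}.

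Finally, fix $b<0$. By \eqref{gn} with $n=1$ and the bound $h_1\leq J$, it suffices to show that $J$ is exponentially small. Take $\ell=\theta/2$ and $\gamma=\ell P'(\theta)$, and put $q_0:=\ee^{-\gamma T/4}$. By \eqref{pair}, $\psi'\geq q+\gamma\psi$ while $\psi\leq\ell$. So for large $T$ and all $q\geq q_0$ we have $\psi(T/2)\geq\ell$, and hence $H(q)\geq a\ell T/2$. By \eqref{Hlower}, also $H(q)\geq c\sqrt q$ for $q,T\geq1$. Using $\eta\leq5\sigma T\sqrt q$, we get
\[
 J\leq10\sigma T\sqrt{q_0}+5\sigma T\ee^{-a\ell T/16}\int_0^\infty\ee^{-H(q)/8}\frac{\dd q}{\sqrt q}
 =O(\ee^{-cT}).
\]
\proofend

\section{Asymptotic behavior of the MLE with deterministic scaling}\label{S8}

The randomly scaled error has the same limit along every sequence $b_T$. The error itself has three different types of behavior near criticality.

\begin{Thm}\label{ThmDet}
Assume \eqref{beta}.

\noindent{\rm(i)} If $\beta=\infty$, then $\sqrt{aT/b_T}\,(\hb_T-b_T)\distr\cN(0,\sigma^2)$.

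\noindent{\rm(ii)} If $\beta\in\RR$, then
\[
 (aT)^{\alpha/2}(\hb_T-b_T)\distr\sigma\sqrt\kappa\;Z\,\xi_\beta^{-1/2}.
\]
Here $Z$ is standard normal and independent of the $(0,\infty]$-valued variable $\xi_\beta$, whose law is given by $\EE(\exp\{-(s^\alpha+\beta s)\xi_\beta\})=\ee^{-s}$ for $s>s_\beta$. The limit law has mass $1-\ee^{-s_\beta}$ at zero.

\noindent{\rm(iii)} If $\beta=-\infty$ and $b_T\to0$, let $\theta_T$ be the positive zero of $R$ and put $\Lambda_T:=|b_T|/(a\theta_T)$. Then $\Lambda_T\to\infty$, and
\[
 \frac{|b_T|T+2\log|\hb_T-b_T|}{\Lambda_T}
\]
converges in distribution to the exponential law with mean $1$. Consequently, no deterministic multiple of $\hb_T-b_T$ has a non-degenerate limit law.
\end{Thm}

\noindent{\bf Proof.}
Recall that $\hb_T-b_T=\sigma Z_T/\sqrt{A_T}$, and that $Z_T\distr\cN(0,1)$ by \eqref{unif}.

Let $\beta>-\infty$. By Lemma \ref{LemMean}, $q_TA_T$ converges in distribution on $[0,\infty]$ to a variable $\xi$ with $\EE(\ee^{-p\xi})=\ee^{-s(p)}$, $p>0$. This variable is positive, since $s(p)\to\infty$ as $p\to\infty$. If $\beta=\infty$, then $\xi=1$ and $q_T\sim b_T/(aT)$, which gives (i).

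If $\beta\in\RR$, then $\xi$ has the law of $(1+\beta^+)\xi_\beta$, and $\PP(\xi<\infty)=\ee^{-s_\beta}$. Let $(Z,\xi)$ be a subsequential limit in law of $(Z_T,q_TA_T)$. All moments of $Z_T$ are bounded by \eqref{hk}, and $c_k(q_Tp)\to0$ by \eqref{ck}. Hence
\[
 \EE\bigl(\He_k(Z)\,\xi^{k/2}\ee^{-p\xi};\ \xi<\infty\bigr)=0,\qquad k\geq1,\quad p>0 .
\]
By uniqueness of Laplace transforms, $\EE(\He_k(Z)\,|\,\xi)=0$ on $\{\xi<\infty\}$ for all $k\geq1$. The normal law is determined by its moments, so on this event $Z$ is standard normal given $\xi$. On $\{\xi=\infty\}$ we have $Z\xi^{-1/2}=0$. The continuous mapping theorem gives (ii).

For (iii) we omit the index $T$ from $b$, $\theta$ and $\Lambda$. From $|b|=\sigma^2\theta/2+\kappa\theta^{\alpha-1}$ we get $\theta\to0$, $\Lambda\sim\kappa\theta^{\alpha-2}/a\to\infty$ and $|b|T/\Lambda=a\theta T\sim|\beta_T|^{1/(\alpha-1)}\to\infty$. Fix $u\in\RR$ and let $q:=\exp\{-|b|T+u\Lambda\}$. Eventually $q\leq\ee^{-\Lambda}$, which is smaller than any power of $\theta$. Since $z_q-\theta\leq q/R'(\theta)$ and $R'(\theta)\geq(\alpha-1)\kappa\theta^{\alpha-1}$, we have $z_q\sim\theta$. On $[0,\theta]$,
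\[
 |b|z\bigl(1-(z/\theta)^{\alpha-1}\bigr)\leq-R(z)\leq|b|z .
\]
Fix $r\in(0,1)$, and let $t_r$ be the time at which the solution of \eqref{ODE}, considered on $[0,\infty)$, reaches $r\theta$. The last inequalities and $\log(|b|\theta)=o(\Lambda)$ give
\[
 t_r=\int_0^{r\theta}\frac{\dd z}{q-R(z)}=\frac{\log(|b|\theta/q)+O(1)}{|b|}=T-\frac{u+o(1)}{a\theta}
\]
and
\[
 \int_0^{t_r}\psi(t)\,\dd t=\int_0^{r\theta}\frac{z\,\dd z}{q-R(z)}=O\Bigl(\frac{\theta}{|b|}\Bigr)\to0 .
\]
After time $t_r$ we have $r\theta\leq\psi\leq z_q$, and $y_0\psi(T)\to0$. Letting $r\uparrow1$, we conclude that $H(q)\to u^+$. With $X_T:=(|b|T-\log A_T)/\Lambda$ this reads
\[
 \EE\bigl(\exp\{-\ee^{\Lambda(u-X_T)}\}\bigr)\to\ee^{-u^+},\qquad u\in\RR .
\]
Since $\Lambda\to\infty$ and the limit is continuous in $u$, it follows that $\PP(X_T>u)\to\ee^{-u^+}$. The variable in (iii) equals $X_T+2\Lambda^{-1}\log|\sigma Z_T|$, and the second term tends to $0$ in probability. Finally, the exponential law has no atoms. So the probability that a deterministic multiple of $|\hb_T-b_T|$ lies in a given compact subset of $(0,\infty)$ tends to $0$.
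\proofend

\begin{Rem}
Part (ii) with $b_T=0$ is the case left open in \cite{BBKP}. The rate is $T^{\alpha/2}$, and the limit is mixed normal with a positive $1/\alpha$-stable variable $\xi_0$.
\proofend
\end{Rem}

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendices}

\section{Change of the growth rate}\label{AppA}

We recall the localization argument for \eqref{Girs}. Let $\mathcal{E}_t:=\exp\{-wM_t/\sigma-w^2A_t/(2\sigma^2)\}$ and $T_n:=T\wedge\inf\{t:A_t\geq n\}$. By Novikov's criterion, $\mathcal{E}_{T_n}$ is the density of a probability measure. Under this measure $W_t+(w/\sigma)\int_0^{t\wedge T_n}\sqrt{Y_s}\,\dd s$ is a Wiener process, and the Poisson measure keeps its compensator. So up to time $T_n$ the process $Y$ solves \eqref{CBI} with $b+w$ in place of $b$. Continue it after $T_n$ as a solution of that equation. Uniqueness in law gives
\[
 \EE_b(g\,\mathcal{E}_T;\ A_T<n)=\EE_{b+w}(g;\ A_T<n)
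\]
for bounded $g\geq0$. Since $A_T<\infty$ almost surely for both parameter values, \eqref{Girs} follows as $n\to\infty$.

\section{Two classical inequalities}

Esseen's smoothing inequality (see Petrov \cite[Chapter V]{Pet}) states that, with an absolute constant $C$, every real random variable $X$ and every $t_0>0$ satisfy
\begin{equation}\label{Esseen}
 \sup_{z\in\RR}|\PP(X\leq z)-\Phi(z)|
 \leq C\int_{-t_0}^{t_0}\frac{|\EE(\ee^{\ii tX})-\ee^{-t^2/2}|}{|t|}\,\dd t+\frac{C}{t_0}.
\end{equation}

The Mittag-Leffler function of index $1/2$ satisfies $\sum_{k\geq0}u^k/\Gamma(1+k/2)=2\Phi(\sqrt2u)\,\ee^{u^2}\leq2\ee^{u^2}$. Treating $u\leq1$ and $u\geq1$ separately, we obtain
\begin{equation}\label{series}
 \sum_{k\geq j}\frac{u^k}{\Gamma(k/2)}\leq2\ee\,u^j\ee^{u^2},\qquad u\geq0,\quad j\geq2 .
\end{equation}

\end{document}
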